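\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\def\D{\mathcal D}
\def\R{\mathcal R}
\def\E{{\rm E}}
\def\Err{\mathcal E}
\def\eps{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\Var{\operatorname{Var}}

\title{Forensic identification: a sharp threshold for evaluating a database hit from a random reference sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trace is compared with a database of about $m$ profiles, and exactly one of them matches. The probability that this hit points to the criminal depends on the profile frequencies in the population and hence, if these are unknown, on a prior. We ask how many database profiles must be compared with one another before this prior stops mattering. The population is finite and arbitrary, the database is a random sample from it, and the data are the coincidences within a random subsample of expected size $n$. Let $\alpha$ be the prior probability that the criminal is in the database, assumed to lie between the sampling fraction and $1/2$. If $\alpha\to0$ and $\log(1/\alpha)=o(\log m)$, there is a sharp threshold at
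\[ n^*=\frac{4}{\pi^2}\,\frac{m\log(1/\alpha)}{\log m}. \]
Above it, one likelihood ratio, computed from the data alone, asymptotically reproduces the posterior probability of guilt for every prior on the population. Below it, there are two priors which the data cannot tell apart, and under which the probability of guilt tends to one and to zero respectively. For fixed $\alpha$, all priors can be matched if and only if $n\gg m/\log m$. If the whole database is available and all $N$ inhabitants are a priori equally likely to be the criminal, the condition is $m\gg\sqrt{N\log N}$.
\end{abstract}

\section{Introduction}

In 2005 the 65,493 profiles in the offender database of Arizona were compared with one another. The near matches that came to light fed a debate about the genetic models on which reported match probabilities rest \cite{Weir}, and in 2009 a group of scientists and lawyers asked for the national database of the United States to be opened to such comparisons \cite{Krane}. Behind this request lies a mathematical question. If no genetic model is assumed, how much of a database must one see in order to know what a hit in it is worth?

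The natural setting for this question is the island problem \cite{Eggleston,BD,DM}. Slooten and Meester \cite{SM} treat it with subpopulations, correlated profiles, uncertain frequencies and database searches. For a database of size $m$, a profile of known frequency $p$, and a prior probability $\alpha$ that the criminal is in the database, they find that the odds on a unique hit being with the criminal are
\begin{equation}\label{known}
\frac{1}{mp}\cdot\frac{\alpha}{1-\alpha}.
\end{equation}
They use these odds to measure the effectiveness of the database, and show that it may go down when the database grows. They also point out a difficulty. In heterogeneous populations with uncertain frequencies, the likelihood ratio itself depends on prior assumptions, whereas the legal process asks the expert for a number that does not.

In this paper we determine when data remove this difficulty. We allow every prior on the way profiles are shared among the inhabitants. The database is a random sample, and the expert is shown the coincidences within a random part of it, of expected size $n$, which we call the reference sample. One can think of the part of a database that has been disclosed. One can also think of an existing database of size $n$, whose effectiveness after enlargement to size $m$ is to be forecast.

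Our main result, Theorem \ref{main}, concerns the case where $\alpha$ is at least the sampling fraction and tends to zero more slowly than any power of $m$. The answer then changes abruptly when the fraction $n/m$ passes $(4/\pi^2)\log(1/\alpha)/\log m$. On one side, the expert can report a likelihood ratio that serves all priors at once. On the other side, one juror can be almost certain of guilt and another almost certain of innocence, while both predict the same reference data. Theorem \ref{other} treats other ranges of $\alpha$, and the case $n=m$, without sharp constants.

There are two lines of closely related work. The first evaluates a match from the coincidences in a sample, without extrapolating to a larger one. It goes back to Good \cite{Good} and includes the work on the rare type match problem \cite{Brenner,Cereda,CG}; see \cite{CCV} for a recent comparison of methods. Favaro and Naulet \cite{FN} obtain minimax rates for that problem under second-order regular variation of the frequencies. In the theory of disclosure risk, Skinner and Elliot \cite{SE} showed that the probability that a unique match is correct can be estimated consistently when the whole sample is known, and Skinner \cite{Skinner} made the connection with forensic identification. In Section \ref{full} we use their estimator. What is new there is the exact range in which it, or any other report, works for all priors.

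The second line concerns extrapolation with an additive error \cite{GT}. The number of unseen species can be predicted for samples up to about $\log n$ times larger than the observed one \cite{OSW}, and a similar limit holds for the number of sample uniques that are population uniques \cite{CFNP}. The order $m/\log m$ that we find for fixed $\alpha$ is the counterpart of these results. Polyanskiy and Wu \cite{PW} showed that, for a fixed enlargement factor $t\ge2$, the optimal normalised error in the species problem is $n^{-1/t}$ up to logarithmic factors. Forecasts of the accuracy of identification within a parametric family of priors are made in \cite{RHM}.

We borrow three ideas from this second line: the use of the three-lines theorem \cite{PSW,PW}, minimum distance fitting \cite{JPW}, and the construction of priors by duality \cite{PW}. The additive theory does not give our threshold, however. Requiring $n^{-1/t}\ll\alpha$ with $t=m/n$ would lead to the constant $1$ instead of $4/\pi^2$. The difference arises because the rate of false hits needs to be known only up to a small relative error when it is large. Taking this into account leads to two problems in potential theory, one for each side of the threshold, and they give the same constant.

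Section \ref{model} introduces the model and states the results. Section \ref{large} treats reference samples that are large enough, and Section \ref{small} those that are too small. Section \ref{full} deals with a fully disclosed database. Each of these three sections ends with a non-technical list of conclusions. Section \ref{examples} contains some examples.

\section{Database search in an unknown population}\label{model}

Let $X$ be a set of $N$ inhabitants. Those who share a profile form a \emph{class}, and by an \emph{island} we mean a partition of $X$ into classes. A \emph{prior} is any probability distribution on islands. This covers uncertain frequencies, hidden subpopulations and relatedness of any kind.

Independently of the island and of each other, the inhabitants enter the database $\D$ with probability $q=m/N$. Each member of $\D$ independently enters the reference sample $\R$ with probability $n/m$. Thus $m$ and $n$ are expected sizes. We write
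\[ r=n/N,\qquad t=m/n. \]
The reference data are $M=(M_1,M_2,\dots)$, where $M_j$ is the number of profiles that occur exactly $j$ times in $\R$. The internal structure of the profiles plays no role, so methods such as the product rule are outside our scope.

Under the measure $P$, with expectation $\E$, the criminal $C$ is uniform on $X$ and independent of everything else. Let $G=\{C\in\D\}$, and let $H$ be the event of a unique hit: exactly one member of $\D$ has the profile of $C$. On $H$, the event $G$ says that this person is the criminal. A court that gives $G$ the prior probability $\alpha$ uses the measure
\[ P^\alpha=\alpha P(\,\cdot\mid G)+(1-\alpha)P(\,\cdot\mid G^c). \]
The choice $\alpha=q$ gives back $P$, as in the classical island problem. Throughout we assume that
\begin{equation}\label{standing}
1\le n\le m,\qquad m/N\le\alpha\le 1/2.
\end{equation}
Limits are taken along sequences with $m\to\infty$, where $N$, $n$ and $\alpha$ may depend on $m$. The letter $K$ denotes constants that do not depend on $m$ or on the island.

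\subsection{Posterior probability of guilt}

Let $Y$ be the number of classes with exactly one member in $\D$, and let $V$ be the number of inhabitants outside $\D$ who belong to these classes. A correct unique hit occurs for $Y$ choices of the criminal, and a false one for $V$ choices. Hence, for every event $B$ determined by $M$,
\[ P(H\cap B\mid G)=\frac{\E(Y1_B)}{m},\qquad P(H\cap B\mid G^c)=\frac{\E(V1_B)}{N-m}. \]
The likelihood ratio of $(M,H)$ is therefore
\begin{equation}\label{LR}
\Lambda=\frac{1}{mp'},\qquad p'=\frac{\E(V\mid M)}{(N-m)\,\E(Y\mid M)}.
\end{equation}
So \eqref{known} remains true with $p'$ in the place of $p$, but $p'$ depends on the prior. With
\[ W=\chi V,\qquad \chi=\frac{(1-\alpha)q}{\alpha(1-q)}\le\frac q\alpha, \]
the posterior probability of guilt is
\begin{equation}\label{post}
g=P^\alpha(G\mid M,H)=\frac{\E(Y\mid M)}{\E(Y+W\mid M)}.
\end{equation}

\subsection{The task of the expert}

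A \emph{report} is a function $\hat g$ of $M$ with values in $[0,1]$. It may use $N,m,n$ and $\alpha$, but not the prior. Its error under a given prior is
\begin{equation}\label{err}
{\rm err}(\hat g)=\frac1\alpha\int_H|\hat g-g|\,dP^\alpha
=\frac1m\,\E\Big|\E\big(\hat gW-(1-\hat g)Y\mid M\big)\Big|.
\end{equation}
This equals $\E(|\hat g/g-1|\,1_H\mid G)$. It is the relative error of the report, averaged over the crimes committed by members of the database, where a crime without a unique hit counts as zero. We study
\[ \Err=\inf_{\hat g}\ \sup_{\rm priors}\ {\rm err}(\hat g). \]
If $\Err\to0$, then one report serves every prior. The report $\hat g=0$, which dismisses every hit, has error $\E Y/m\le1$. So $\Err\le1$, and $\Err\to1$ means that in the worst case nothing does better than dismissing the evidence.

\subsection{Main results}

In both theorems, \eqref{standing} is assumed and $\eps\in(0,1)$ is fixed.

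\begin{thm}\label{main}
Suppose that $\alpha\to0$ and $\log(1/\alpha)=o(\log m)$, and let
\[ n^*=\frac{4}{\pi^2}\,\frac{m\log(1/\alpha)}{\log m}. \]
\begin{enumerate}
\item[(a)] If $n\ge(1+\eps)n^*$, then $\Err\to0$. This is achieved by reporting a likelihood ratio that does not depend on $\alpha$.
\item[(b)] If $n\le(1-\eps)n^*$, then $\Err\to1$. Moreover, there are two priors for which the laws of $M$ have total variation distance $o(1)$, while $g\to1$ in probability under the first and $g\to0$ in probability under the second.
\end{enumerate}
\end{thm}

\begin{thm}\label{other}
\begin{enumerate}
\item[(a)] If $\alpha$ is fixed, then $\Err\to0$ if and only if $n\log m/m\to\infty$.
\item[(b)] Let $\alpha=m^{-a}$ with $a\in(0,1)$ fixed. If $n/m\le\min\{(1-\eps)4a/\pi^2,\,1/5\}$, then $\Err\to1$. If $a<1/2$ and $n/m\ge a+\eps$, then $\Err\to0$.
\item[(c)] If $n=m$, then $\Err\to0$ if and only if $\alpha m/\log m\to\infty$. For $\alpha=m/N$ this condition reads $m/\sqrt{N\log N}\to\infty$.
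\end{enumerate}
\end{thm}

We have not determined the exact threshold in Theorem \ref{other}(b). Small values of $\alpha$ are also relevant to a court whose prior is not small: asking whether the posterior odds exceed a standard of proof $\vartheta$ is the same as dividing the prior odds by $\vartheta$ and asking whether $g>1/2$.

\section{Large reference samples}\label{large}

In this section we prove that $\Err\to0$ in the following situations:
\begin{enumerate}
\item[(I)] $\alpha$ is fixed and $t=o(\log m)$;
\item[(II)] $\alpha=m^{-a}$ with $a<1/2$, and $t\le1/(a+\eps)$;
\item[(III)] the assumptions of Theorem \ref{main}(a) hold.
\end{enumerate}
In each of them $\log n\sim\log m$ and $\alpha\sqrt m\to\infty$. By \eqref{err} and Jensen's inequality, it suffices to find a report such that
\begin{equation}\label{goal}
\frac1m\,\E\big|\hat gW-(1-\hat g)Y\big|\to0
\end{equation}
uniformly over all fixed islands.

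\subsection{The report}

Fix an island with class sizes $U_1,U_2,\dots$, and let
\[ F(\zeta)=\frac1N\sum_iU_i\,\zeta^{U_i-1}. \]
This is the probability generating function of the number of innocent inhabitants who share the criminal's profile. The numbers of members that the classes have in $\D$ are independent binomial variables, and the same holds for $\R$. Writing $f_j=\E M_j$, we get
\begin{equation}\label{means}
y:=\frac{\E Y}{m}=F(1-q),\qquad v:=\frac{\E W}{m}=\frac{1-\alpha}{\alpha}\,qF'(1-q),
\end{equation}
and
\begin{equation}\label{gf}
\sum_j jf_j\,\omega^{j-1}=nF(1-r+r\omega).
\end{equation}

The expert chooses, among all islands with $N$ inhabitants, one whose expected counts $\tilde f_j$ minimise $\sum_jj(M_j-\tilde f_j)^2$. We mark the quantities of this fitted island with a tilde. The expert reports the likelihood ratio
\begin{equation}\label{report}
\hat\Lambda=\frac{\tilde F(1-q)}{q\tilde F'(1-q)}\in(0,\infty].
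\end{equation}
Multiplied by the court's prior odds, this gives $\hat g=\tilde y/(\tilde y+\tilde v)$.

Let $\Delta^2=n^{-1}\sum_jj(M_j-f_j)^2$. Each $M_j$ is a sum of independent indicators, so $\E\Delta^2\le n^{-1}\sum_jjf_j=1$. We will show that there are numbers $\eta\to0$ such that, for every island and every outcome,
\begin{equation}\label{stable}
|y-\tilde y|\le\eta(1+\Delta),\qquad |v-\tilde v|\le\eta(1+\Delta+v+\tilde v).
\end{equation}

\subsection{From the reference sample to the database}

By the choice of the fit, $\sum_jj(f_j-\tilde f_j)^2\le4n\Delta^2$. From \eqref{gf} and the Cauchy--Schwarz inequality,
\begin{equation}\label{disc}
\big|(F-\tilde F)(1-r+r\omega)\big|\le\frac{2\Delta}{\sqrt n\,(1-|\omega|^2)}\qquad(|\omega|<1).
\end{equation}
Define $\Phi(w)=(F-\tilde F)(1-q/w)$. Then
\begin{equation}\label{targets}
y-\tilde y=\Phi(1),\qquad v-\tilde v=\frac{1-\alpha}{\alpha}\,\Phi'(1).
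\end{equation}
For $\re w\ge q/2$ we have $|1-q/w|\le1$, and hence $|\Phi(w)|\le2$. Taking $\omega=1-t/w$ in \eqref{disc} gives
\[ |\Phi(w)|\le\frac{2\Delta|w|^2}{\sqrt n\,t\,(2\re w-t)}\qquad(\re w>t/2). \]
Let $b$ be such that $2b-t$ and $b-1$ are bounded below by a positive constant, and put $T=(\log n)/(2b)$. The three-lines theorem, applied to the bounded function $\Phi(w)/(w+1)^2$, yields
\begin{equation}\label{lines}
|\Phi(w)|\le K(1+\Delta)\,|w+1|^2\,e^{-T(\re w-q/2)}\qquad(q/2\le\re w\le b).
\end{equation}
In each situation we will have $T\to\infty$, so that the first half of \eqref{stable} follows by taking $w=1$.

In situation (I), take $b=t+1$. Cauchy's estimate on the circle $|w-1|=1/4$ gives $|\Phi'(1)|\le K(1+\Delta)e^{-T/2}$, which proves \eqref{stable}.

In situations (II) and (III), write $A=\log(1/\alpha)$, so that $A\to\infty$ and $qA\to0$. In situation (II), choose a constant $b$ with
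\[ \max\Big\{1,\frac1{2(a+\eps)}\Big\}<b<\frac1{2a}. \]
Then $T/A\to1/(2ab)>1$. Cauchy's estimate with radius $1/A$ gives $|\Phi'(1)|\le KA(1+\Delta)e^{-T}$. Since $Ae^{-T}=o(\alpha)$, we again obtain \eqref{stable}.

\subsection{The constant $4/\pi^2$}

In situation (III) the exponent $T$ may be smaller than $A$, and \eqref{lines} is not enough. We now use the fact that $F$ and $\tilde F$ have nonnegative coefficients, so that $v+\tilde v$ controls $F'-\tilde F'$ on a whole disc. The next lemma combines the two kinds of information.

We need two standard facts \cite{Ransford}. First, for a sequence of subharmonic functions on a domain that is locally uniformly bounded above, the upper semicontinuous regularisation of its upper limit is subharmonic or identically $-\infty$. Second, a subharmonic function on a strip which is bounded above, and has upper limit at most $0$ at every finite boundary point, is at most $0$. We call the latter the maximum principle.

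\begin{lemma}\label{potential}
Let $\tau>4/\pi^2$, and let $u_k$ be subharmonic on $\{\re z>0\}$. Suppose that
\[ u_k(z)\le-\tau\re(1/z)+o(1)\ \text{ on }\{\re z>0\},\qquad u_k(z)\le-1+o(1)\ \text{ on }\{\re z>1\}, \]
in both cases uniformly on compact subsets. Then $\limsup_k u_k(1)<-1$.
\end{lemma}

\begin{proof}
Let $u$ be the regularised upper limit. We may assume that it is not identically $-\infty$, and we show that $u(1)<-1$. We have $u(z)\le-\tau\re(1/z)$ everywhere, and $u\le-1$ for $\re z>1$. If $\re z_0=1$, then the submean inequality on small circles and upper semicontinuity give $u(z_0)\le\frac12(-1)+\frac12u(z_0)$. So $u\le-1$ also on the line $\re z=1$.

On the strip $0<\re z<1$, consider the subharmonic function
\[ u(z)+\re\Big(z+\frac{\pi\tau}2\cot\frac{\pi z}2\Big). \]
It is at most $\re\big(z+\tau(\frac\pi2\cot\frac{\pi z}2-\frac1z)\big)$, which is bounded and continuous on the closed strip and vanishes for $\re z=0$. On the line $\re z=1$ the cotangent is purely imaginary, so there too the upper limit is at most $0$. By the maximum principle the function is at most $0$ in the strip. For $z=1-x+is$ with $0<x<1$, this says that
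\[ u(z)\le-1+x-\frac{\pi\tau}2\,\frac{\sin\pi x}{\cosh\pi s+\cos\pi x}
=-1-x\Big(\frac{\pi^2\tau}4-1+o(1)\Big)\qquad(z\to1). \]
Thus $u<-1$ on the open left half of a small circle around $1$, and $u\le-1$ on the other half. The submean inequality gives $u(1)<-1$.
\end{proof}

In situation (III), take $\tau=(1+\eps/2)4/\pi^2$ and $b=(\log n)/(2\tau A)$. Then $T=\tau A$, $b\to\infty$ and $\liminf 2b/t>1$, so \eqref{lines} applies. Consider the polynomial
\[ \varphi(z)=\frac{\Phi'(1/z)}{1+\Delta+v+\tilde v}=\frac{qz^2\,(F'-\tilde F')(1-qz)}{1+\Delta+v+\tilde v}. \]
On any fixed compact subset of $\{\re z>0\}$, \eqref{lines} and Cauchy's estimate with radius $1/A$ give, for large $m$,
\[ |\varphi(z)|\le KA\,e^{-\tau A\re(1/z)}. \]
The inequality $|1-qz|\le1-q$ is equivalent to $\re z\ge1+q(|z|^2-1)/2$. For large $m$ it therefore holds on any fixed compact subset of $\{\re z>1\}$. There, by the nonnegativity of the coefficients and \eqref{means},
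\[ |\varphi(z)|\le\frac{q|z|^2\,(F'+\tilde F')(1-q)}{1+\Delta+v+\tilde v}\le\frac{\alpha}{1-\alpha}|z|^2\le2|z|^2e^{-A}. \]

It follows that $|\varphi(1)|/\alpha\to0$ uniformly over islands and outcomes. Indeed, otherwise there would be a sequence of islands and outcomes, with $m\to\infty$, along which $|\varphi(1)|/\alpha$ is bounded away from zero. The functions $A^{-1}\log|\varphi|$ would then contradict Lemma \ref{potential}. By \eqref{targets}, this proves \eqref{stable} in situation (III).

\subsection{The error of the report}

Assume that $\eta\le1/2$. Since $v\le\tilde v+|v-\tilde v|$, \eqref{stable} gives $|v-\tilde v|\le2\eta(1+\Delta+2\tilde v)$. Also $\hat g\tilde v=(1-\hat g)\tilde y\le1$. Hence
\[ |\hat gv-(1-\hat g)y|\le\hat g|v-\tilde v|+|y-\tilde y|\le\eta(7+3\Delta), \]
and the expectation of the right hand side is at most $10\eta$. Finally, $\Var Y\le m$ and
\begin{equation}\label{varW}
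\Var W\le\chi^2\sum_i(U_i-1)^2\,U_iq(1-q)^{U_i-1}\le\frac m{\alpha^2},
\end{equation}
because $\chi\le q/\alpha$, $\sum_iU_iq=m$, and $x^2e^{-x}\le1$ for $x\ge0$. We conclude that
\[ \frac1m\,\E\big|\hat gW-(1-\hat g)Y\big|\le10\eta+\frac1{\sqrt m}+\frac1{\alpha\sqrt m}\to0, \]
which is \eqref{goal}.

\subsection{Conclusions}
\begin{itemize}
\item In situations (I)--(III), the usual division of labour is possible. The expert reports \eqref{report}, and the court multiplies it by its own prior odds on the criminal being in the database.
\item The report is then close to the posterior probability of every juror. By \eqref{goal}, this holds even for a juror who knows the whole island and the whole database, and is told that a unique hit has occurred.
\item Subpopulations and relatives need not be modelled for this purpose. Their effect is measured by the coincidences in the reference sample.
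\end{itemize}

\section{Small reference samples}\label{small}

We now construct two priors which predict the same reference data but very different numbers of false hits. The construction involves a parameter $A$, and does not involve $\alpha$. Put
\begin{equation}\label{Vstar}
V^*=\frac{e^Aq}{(1-q)m}\,V,\qquad\text{so that}\qquad\frac Wm=\frac{1-\alpha}{\alpha}\,e^{-A}\,V^*.
\end{equation}

\begin{prop}\label{two}
Fix $\eps,\delta\in(0,1)$. Suppose that $A\to\infty$, $A\le(1-\delta)\log m$ and
\begin{equation}\label{smalln}
n\le\min\Big\{(1-\eps)\frac4{\pi^2}\,\frac{mA}{\log m},\ \frac m5\Big\}.
\end{equation}
Then there are two priors, with associated measures $P_0$ and $P_1$, such that
\begin{enumerate}
\item[(i)] the laws of $M$ under $P_0$ and $P_1$ have total variation distance $o(1)$;
\item[(ii)] $Y/m\to1$ in $L^1$ under both;
\item[(iii)] $V^*\to0$ in $L^1$ under $P_0$, and $V^*\to\infty$ in probability under $P_1$.
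\end{enumerate}
\end{prop}

The data of a smaller reference sample arise by thinning those of a larger one, and $Y$ and $V$ do not depend on $\R$. We may therefore assume equality in \eqref{smalln}. Write $\ell=\log n$. For large $m$ we then have
\begin{equation}\label{range}
n\ge\frac m{\log m},\qquad A\le\ell,\qquad t\ge5,\qquad\frac\ell{At}\le(1-\eps)\frac4{\pi^2}.
\end{equation}

\subsection{Two distributions of frequencies}

We describe a profile by its expected number $\lambda$ of bearers in $\R$. Define
\[ p_j(\lambda)=e^{-\lambda}\frac{\lambda^j}{j!},\qquad \kappa(\lambda)=e^A\,t\lambda e^{-t\lambda}. \]
The $p_j$ will determine what is seen in the reference sample, and $\kappa$ will determine the number of false hits. Let $J=\lceil8\ell^2\rceil$, and for $0\le j\le J$ put
\[ x_j=\max\{j,\ell/4\},\qquad \theta_j=\ell^{-10}\sqrt{p_j(x_j)/n}. \]
Note that $x_j$ maximises $p_j$ on $[\ell/4,\infty)$.

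\begin{lemma}\label{dual}
For large $m$ there are finitely supported nonnegative measures $\mu_0,\mu_1$ on $(0,\ell^2]$ such that
\begin{equation}\label{constraints}
\int(1+\lambda)\,d(\mu_0+\mu_1)\le\frac1A,\qquad\int\kappa\,d\mu_0\le\frac1A,\qquad\int\kappa\,d\mu_1\ge A,
\end{equation}
and such that $d_j:=\int p_j\,d(\mu_1-\mu_0)$ satisfies $|d_j|\le\theta_j$ for $0\le j\le J$.
\end{lemma}

\begin{proof}
Suppose that this fails for arbitrarily large $m$.

\emph{Step 1: a separating function.} The vectors $(d_0,\dots,d_J)$ of the pairs that satisfy \eqref{constraints} form a convex set, which is disjoint from the box $\prod_j[-\theta_j,\theta_j]$. So there is a function $\psi=\sum_{j\le J}c_jp_j$, with real coefficients not all zero, such that for all these pairs
\begin{equation}\label{separate}
\int\psi\,d(\mu_1-\mu_0)\ge\sum_j|c_j|\theta_j>0.
\end{equation}
Let $\mu_*$ be an atom of mass $s_*=Ae^{1-A}$ at $1/t$. Then $\int\kappa\,d\mu_*=A$, and $\int(1+\lambda)\,d\mu_*\le1/(2A)$ for large $m$. Applying \eqref{separate} to $(0,\mu_*)$ and rescaling $\psi$, we obtain
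\begin{equation}\label{normal}
\psi(1/t)=1,\qquad\sum_j|c_j|\theta_j\le s_*.
\end{equation}
For $0<\lambda\le\ell^2$, we may add an atom of mass $1/\big(2A(1+\lambda+\kappa(\lambda))\big)$ at $\lambda$ to either member of the pair $(0,\mu_*)$ without violating \eqref{constraints}. Hence \eqref{separate} gives
\begin{equation}\label{realbound}
|\psi(\lambda)|\le2eA^2\big(e^{-A}(1+\lambda)+t\lambda e^{-t\lambda}\big)\qquad(0\le\lambda\le\ell^2).
\end{equation}
For complex $\lambda$ we have $|p_j(\lambda)|=e^{|\lambda|-\re\lambda}p_j(|\lambda|)$. If $|\lambda|\ge\ell/4$, then $p_j(|\lambda|)\le p_j(x_j)\le\ell^{10}\sqrt n\,\theta_j$. So \eqref{normal} gives
\begin{equation}\label{complexbound}
|\psi(\lambda)|\le s_*\,\ell^{10}\sqrt n\;e^{|\lambda|-\re\lambda}\qquad(|\lambda|\ge\ell/4).
\end{equation}

\emph{Step 2: a harmonic majorant.} Consider the even entire function $\Psi(\xi)=\psi(A\xi^2/t)$, and put
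\[ b=\tfrac12\sqrt{\ell t/A}>1,\qquad L=\ell\sqrt{t/A},\qquad\ell'=\ell+10\log\ell. \]
By \eqref{realbound},
\begin{equation}\label{inner}
|\Psi(x)|\le4eA^3(1+x^2)\,e^{-A\min\{x^2,1\}}\qquad(-L\le x\le L).
\end{equation}
For $\lambda=A\xi^2/t$ we have $|\lambda|-\re\lambda=2(A/t)(\im\xi)^2$, which is at most $\ell/2$ in the strip $0\le\im\xi\le b$. By \eqref{complexbound}, $\Psi$ is bounded in this strip. On the line $\im\xi=b$, and on the real axis outside $[-L,L]$, we have $|\lambda|\ge\ell/4$ and hence
\begin{equation}\label{outer}
|\Psi(\xi)|\le eA\,e^{\ell'-A}.
\end{equation}

In the upper half-plane, let $\omega(\xi)$ be the harmonic measure of $\mathbb R\setminus[-L,L]$, and let
\[ h(\xi)=\frac{\im\xi}\pi\int_{\mathbb R}\frac{\min\{x^2,1\}}{|x-\xi|^2}\,dx \]
be the Poisson integral of $\min\{x^2,1\}$. Both take values in $[0,1]$. Then, throughout the strip,
\begin{equation}\label{majorant}
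\log|\Psi(\xi)|\le\log(4eA^3)+2\log|\xi+i|-Ah(\xi)+\frac{\ell'}b\im\xi+\ell'\omega(\xi).
\end{equation}
Indeed, the right hand side is harmonic and bounded below, and by \eqref{inner} and \eqref{outer} it dominates the left hand side at the boundary. So the maximum principle applies.

\emph{Step 3: behaviour near the origin.} For $|\xi|\le1$ we have $\ell'\omega(\xi)\le K\ell'/L\le K\sqrt A$. By \eqref{range}, for large $m$,
\[ \frac{\ell'}b=2A\,\frac{\ell'}\ell\sqrt{\frac\ell{At}}\le\Big(1-\frac\eps3\Big)\frac4\pi A. \]
On the other hand, Fatou's lemma gives
\begin{equation}\label{logint}
\liminf_{\xi\to0}\frac{h(\xi)}{\im\xi}\ge\frac1\pi\int_{\mathbb R}\frac{\min\{x^2,1\}}{x^2}\,dx=\frac4\pi.
\end{equation}
So there is $\rho\in(0,1/2)$, depending only on $\eps$, such that $h(\xi)\ge(1-\eps/6)(4/\pi)\im\xi$ for $|\xi|\le2\rho$. From \eqref{majorant} and the evenness of $\Psi$ we get
\[ \log|\Psi(\xi)|\le K\sqrt A-\frac{2\eps}{3\pi}A\,|\im\xi|\qquad(|\xi|\le2\rho). \]
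By \eqref{normal}, $\Psi(A^{-1/2})=1$. The submean inequality on the circle of radius $\rho$ around $A^{-1/2}$ now gives
\[ 0\le K\sqrt A-\frac{2\eps}{3\pi}\cdot\frac{2\rho}\pi\,A, \]
which is false for large $A$.
\end{proof}

The comparison in Step 3, between the growth of an entire function and a logarithmic integral along the real line, is a classical device; see \cite{Koosis}.

\subsection{Two priors}

We now prove Proposition \ref{two}. Let $\nu$ be the sum of $J+1$ atoms of mass $\ell^{-8}$, placed at $x_0,\dots,x_J$, and let $\bar\mu_i=\mu_i+\nu$. We have $\int(1+\lambda)\,d\nu\le(J+1)^2\ell^{-8}\to0$. Since $tx_j\ge5\ell/4$ and $A\le\ell$, also $\kappa(x_j)\le(5\ell/4)e^{-\ell/4}\to0$. Thus
\begin{equation}\label{bar}
\int(1+\lambda)\,d\bar\mu_i\to0,\qquad\int\kappa\,d\bar\mu_0\to0,\qquad\int\kappa\,d\bar\mu_1\to\infty.
\end{equation}

Prior $i$ is defined as follows. For each atom $\lambda$ of $\bar\mu_i$, create a Poisson number of \emph{special} classes, with mean $n\bar\mu_i\{\lambda\}/\lambda$. Give each of them a Poisson number of members, with mean $\lambda/r$, and discard empty classes. All these choices are independent. Let $N'$ be the total size of the special classes. If $N'\le N$, complete the island with $N-N'$ inhabitants who have unique profiles. Otherwise let all $N$ profiles be unique. By \eqref{bar},
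\begin{equation}\label{size}
\E_iN'=N\!\int d\bar\mu_i=o(N),\qquad\Var_i(rN')=n\int(\lambda+r)\,d\bar\mu_i=o(n).
\end{equation}
In particular $P_i(N'>N/2)\to0$. In the computations below we sample from the special classes whether or not $N'\le N$.

\emph{Proof of (ii).} The difference $|\D|-Y$ is nonnegative and at most the number of special inhabitants in $\D$. Its mean is therefore at most $q\E_iN'=o(m)$. Moreover $|\D|/m\to1$ in $L^1$.

\emph{Proof of (iii).} The number of special classes of type $\lambda$ with exactly one member in $\D$ is Poisson with mean $m\bar\mu_i\{\lambda\}e^{-t\lambda}$. Each of them has an independent Poisson number of members outside $\D$, with mean $(1-q)\lambda/r\le J/r$. The value of $V^*$ computed from the special classes is thus a compound Poisson variable. Its mean is $\int\kappa\,d\bar\mu_i$, and the ratio of its variance to its mean is at most
\[ \frac{e^Aq}{(1-q)m}\Big(1+\frac Jr\Big)\le\frac{4Je^A}n\to0. \]
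The actual $V^*$ equals this variable if $N'\le N$, and is zero otherwise. Now (iii) follows from \eqref{bar} and Chebyshev's inequality.

\emph{Proof of (i).} Let $M'$ be the contribution of the special classes to $M$. Its coordinates are independent Poisson variables, with means
\[ f^{(i)}_{j+1}=\frac n{j+1}\int p_j\,d\bar\mu_i\qquad(j\ge0). \]
A Poisson variable with mean at most $\ell^2$ exceeds $J$ with probability at most $(e/8)^J\le e^{-\ell^2}$. Hence $\sum_{j>J}|d_j|\le e^{-\ell^2}$. The squared Hellinger distance between the two laws of $M'$ is at most
\[ \sum_{j\ge1}\Big(\sqrt{f_j^{(0)}}-\sqrt{f_j^{(1)}}\Big)^2
\le\sum_{j\le J}\frac{n\theta_j^2}{\ell^{-8}p_j(x_j)}+n\sum_{j>J}|d_j|
\le(J+1)\ell^{-12}+ne^{-\ell^2}, \]
which tends to zero. Here we used $(\sqrt f-\sqrt{f'})^2\le\min\{(f-f')^2/f,\,|f-f'|\}$.

It remains to deal with the unique profiles, which add a ${\rm Bin}(N-N',r)$ variable to $M_1$. Shifting a unimodal law on the integers by one changes it, in total variation, by its largest atom. Consequently, for $k,k'\ge N/2$, $r\le1/2$ and $j\ge0$,
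\begin{equation}\label{bin}
d_{TV}\big({\rm Bin}(k,r),\,j+{\rm Bin}(k',r)\big)\le K\,\frac{j+r|k-k'|}{\sqrt{Nr}}.
\end{equation}
We have
\[ r\,|\E_1N'-\E_0N'|=n\Big|\sum_{j\ge0}d_j\Big|\le(J+1)\ell^{-10}\sqrt n+ne^{-\ell^2}=o(\sqrt n). \]
With \eqref{size}, this gives $r\,\E_i|N'-N_0|=o(\sqrt n)$ for $i=0,1$, where $N_0=\lfloor\E_0N'\rfloor$. By \eqref{bin}, the law of $M$ under either prior is within $o(1)$ of the law obtained by adding an independent ${\rm Bin}(N-N_0,r)$ variable to the first coordinate of $M'$. This proves (i), and completes the proof of Proposition \ref{two}.

\subsection{Consequences for the probability of guilt}

Under each of the two priors, write $\bar Y=\E(Y\mid M)/m$ and $\bar V=\E(V^*\mid M)$. Then $\bar Y\to1$ in $L^1$ under both. Under $P_0$ we have $\bar V\to0$ in $L^1$. Under $P_1$ we have $\bar V\to\infty$ in probability, since $\bar V\ge xP_1(V^*\ge x\mid M)$ for every $x$. By \eqref{err} and \eqref{Vstar},
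\begin{equation}\label{err2}
{\rm err}(\hat g)=\E\Big|\frac{1-\alpha}\alpha e^{-A}\,\hat g\bar V-(1-\hat g)\bar Y\Big|.
\end{equation}

For Theorem \ref{main}(b) and the first statement of Theorem \ref{other}(b), apply Proposition \ref{two} with $A=\log(1/\alpha)$. Then $g=\bar Y/(\bar Y+(1-\alpha)\bar V)$, which tends to $1$ under $P_0$ and to $0$ under $P_1$. Consider any sequence of reports whose error under $P_1$ is at most $1$. By \eqref{err2}, $\hat g\to0$ in $P_1$-probability. By (i), the same holds in $P_0$-probability, and then the error under $P_0$ tends to $1$. Hence $\Err\to1$.

For the necessity in Theorem \ref{other}(a), let $\alpha$ be fixed. Suppose that along a subsequence $n\le Km/\log m$, and that there are reports whose worst-case error $\eta$ tends to zero. Let $A\to\infty$ so slowly that $e^A\eta\to0$ and $A\le\frac12\log m$. Proposition \ref{two} applies. By \eqref{err2},
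\[ \frac{1-\alpha}\alpha\,\hat g\bar V-e^A(1-\hat g)\bar Y\to0 \]
in probability under both priors. Under $P_0$ this gives $e^A(1-\hat g)\to0$, and by (i) the same holds under $P_1$. But then the displayed quantity tends to infinity under $P_1$, a contradiction.

Together with Section \ref{large}, this proves Theorem \ref{main} and parts (a) and (b) of Theorem \ref{other}.

\subsection{Conclusions}
\begin{itemize}
\item Below the threshold of Theorem \ref{main}, there are two accounts of the population which no test on the reference data can distinguish. According to one, almost all unique hits are correct. According to the other, almost all are false.
\item In both accounts, all but a vanishing fraction of the inhabitants have a unique profile. A sample consisting almost entirely of distinct profiles is therefore no safeguard.
\item Below the threshold, any method for evaluating hits must either fail on some populations or rely on assumptions that exclude them.
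\end{itemize}

\section{Full disclosure of the database}\label{full}

We finally prove Theorem \ref{other}(c). Here $\R=\D$, so that $Y=M_1$ is observed.

\subsection{Large databases}

We use the likelihood ratio $M_1/(2M_2)$. That is,
\[ \hat g=\frac{M_1}{M_1+\hat W},\qquad\hat W=2\,\frac{1-\alpha}\alpha\,M_2, \]
with $\hat g=0$ if $M_1=0$. For $\alpha=q$ this is the estimator of Skinner and Elliot \cite{SE}. We have $\hat gW-(1-\hat g)Y=\hat g(W-\hat W)$. Fix an island, and assume that $\eta^2:=(\log m)/(\alpha m)\le1$.

From $2\E M_2=mqF'(1-q)$ and \eqref{means} we get $\E\hat W=\E W=mv$. Also $\Var\hat W\le2mv/\alpha$. In the sum in \eqref{varW}, the classes with $q(U_i-1)\le2\log m$ contribute at most $2mv(\log m)/\alpha$. The other classes contribute at most $\alpha^{-2}m\,(2\log m)^2m^{-2}$, which is at most $\alpha^{-2}$ for large $m$. Hence
\[ \E(W-\hat W)^2\le K\eta^2m^2(1+v). \]
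If $v>1$, then Chebyshev's inequality gives
\[ \E\hat g^2\le\frac{4\E M_1^2}{m^2v^2}+P(\hat W<mv/2)\le\frac8{v^2}+\frac8{\alpha mv}. \]
So $\E\hat g^2\le K/(1+v)$ for all $v$. The Cauchy--Schwarz inequality now bounds the left hand side of \eqref{goal} by $K\eta$, and therefore
\[ \Err\le K\sqrt{\frac{\log m}{\alpha m}}. \]

\subsection{Small databases}

Suppose that $\alpha m\le K_0\log m$ along a subsequence. Then $q\le\alpha\le K_0(\log m)/m$. Put $s=\frac12\log m$ and $U=\lceil s/q\rceil$. A class of size $U$ has no member in $\D$ with probability $\beta_0\sim e^{-s}$, and exactly one member with probability $\beta_1\sim se^{-s}$. Let $k=\lfloor1/\beta_1\rfloor$.

For $i=0,1$, let $P_i$ correspond to a fixed island with $k+i$ classes of size $U$, all other profiles being unique. Since $(k+1)U\sim N/\sqrt m$, these islands exist, and $Y/m\to1$ in $L^1$ on both. Let $B$ be the event that $\sum_{j\ge2}M_j=k$.

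On island $0$ we have $P_0(B)=(1-\beta_0-\beta_1)^k\to e^{-1}$, and $W=0$ on $B$. On island $1$, let $B'\subset B$ be the event that the remaining large class has exactly one member in $\D$. Then $P_1(B')\to e^{-1}$ and $P_1(B\setminus B')\le(k+1)\beta_0\to0$. On $B'$,
\[ W=\chi(U-1)\sim\frac s\alpha\ge\frac m{2K_0}. \]

Under $P_0(\,\cdot\mid B)$ and $P_1(\,\cdot\mid B')$, the sequence $(M_j)_{j\ge2}$ has the same law and is independent of $M_1$. The laws of $M_1$ are ${\rm Bin}(N-kU,q)$ and $1+{\rm Bin}(N-(k+1)U,q)$. By \eqref{bin}, their distance is $O(s/\sqrt m)$.

Now suppose that a report has error $o(1)$ on island $0$. Since $B$ is determined by $M$, \eqref{err} gives $\E_0(1-\hat g\mid B)\to0$. It follows that $\E_1(1-\hat g\mid B')\to0$. The error on island $1$ is then at least
\[ \frac1m\,\E_1\Big(\big(\hat gW-(1-\hat g)Y\big)1_B\Big)\ge\frac1{2eK_0}-o(1). \]
So $\Err$ does not tend to zero. This completes the proof of Theorem \ref{other}.

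\subsection{Conclusions}
\begin{itemize}
\item If the whole database is available, it suffices to count the profiles that occur once and those that occur twice. The likelihood ratio $M_1/(2M_2)$ asymptotically serves all priors whenever any report does.
\item If all inhabitants are a priori equally likely to be the criminal, this is the case exactly when the database is much larger than $\sqrt{N\log N}$.
\end{itemize}

\section{Examples}\label{examples}

Our thresholds are asymptotic. The numbers in the first two examples evaluate the leading term only, and are not guarantees for a database of a given size.

\begin{example}{\rm
Table \ref{tab} lists some values of $n^*$. They are far larger than a typical frequency survey of a few hundred or a few thousand individuals. For comparison, on an island with $N=2\cdot10^7$ we have $\sqrt{N\log N}\approx1.8\cdot10^4$, so databases of these sizes would be ample if they were fully disclosed.
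\begin{table}[h]
\centering
\caption{The threshold $n^*$}\label{tab}
\begin{tabular}{|c|c|c|}\hline
 & $\alpha=0.1$ & $\alpha=0.01$\\ \hline
$m=10^6$ & $6.8\cdot10^4$ & $1.4\cdot10^5$\\
$m=10^7$ & $5.8\cdot10^5$ & $1.2\cdot10^6$\\ \hline
\end{tabular}
\end{table}
}\end{example}

\begin{example}{\rm
A database of $n=10^5$ profiles is to be enlarged, after which it will contain the criminal with probability $\alpha=0.1$. Solving $n^*=n$ gives $m\approx1.5\cdot10^6$. To leading order, the effectiveness of the database can be forecast without a population model for an enlargement by a factor of up to about $15$, and not beyond.
}\end{example}

\begin{example}{\rm
Let all inhabitants be a priori equally likely to be the criminal, and let the reference sample have size $n=N^{3/5}/5$. If only this sample is searched, then Theorem \ref{other}(c) gives $\Err\to0$. Now search a database five times as large, keeping the same reference sample. Then $\alpha=m^{-2/3}$, and since $1/5<8/(3\pi^2)$, Theorem \ref{other}(b) gives $\Err\to1$.
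}\end{example}

In the last example the reference data are unchanged, but the hit has become a rarer kind of event: the profile is now known to be absent from a large group whose other coincidences nobody has examined. Slooten and Meester observed that enlarging a database can make its unique hits less reliable. If the reference sample does not grow along with the database, enlarging it can also make that reliability impossible to determine without a model.

\end{document}
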